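\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}_p}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RK}{\mathcal{R}_K}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\begin{frontmatter}

\title{Invertibility of Multilevel Circulant and Mirror-Symmetric Tridiagonal Toeplitz Matrices over $\F_p$ Is Almost Periodic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The orders at which a banded Toeplitz matrix over $\F_p$ is invertible form an eventually periodic set. With two or more levels this fails, already for the game Lights Out. We prove that, for the following families, periodicity survives outside a set of arbitrarily small density. Let $M_n$ be a matrix with a fixed symbol on a cube of side $n$, in any dimension, which is either banded circulant, or Toeplitz and tridiagonal with mirror symmetry on every level. For every $\eta>0$, the nullity of $M_n$ agrees with one computable quasi-polynomial for all but $\eta X$ of the sizes $n\le X$. The invertible sizes therefore have a natural density, and we show that it is positive unless $M_n$ is singular for all large $n$. In particular, the completely solvable Lights Out cubes have a positive density in every dimension. For scalar two-level matrices with independent side lengths, we also prove that invertibility is almost periodic when one level is as above and the other is Toeplitz with an arbitrary band. All results are unconditional.
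\end{abstract}

\end{frontmatter}

\section{Introduction and preliminaries \label{s1}}

Multilevel Toeplitz and circulant matrices, shown in Eq.~\eqref{M}, describe linear cellular automata on a $d$-dimensional cube under null and periodic boundary conditions. Let $q$ be a power of the prime $p$. A \emph{symbol} is a finite sum $f=\sum_{u\in\Z^d}c_ux_1^{u_1}\cdots x_d^{u_d}$ whose coefficients are $\kappa\times\kappa$ matrices over $\F_q$. It is \emph{scalar} if $\kappa=1$. With $i,j\in\{1,\dots,n\}^d$,
\begin{equation}\label{M}
T_n(f)=\big[c_{j-i}\big]_{i,j},\qquad C_n(f)=\Big[\sum_{u\equiv j-i\ (\mathrm{mod}\ n)}c_u\Big]_{i,j}.
\end{equation}
The automaton is reversible exactly when its matrix is invertible, and the nullity measures the information lost in one step. We consider two types of families $M_n$.
\begin{description}
\item[Type C:] $M_n=C_n(f)$, where $f$ is arbitrary.
\item[Type T:] $M_n=T_n(f)$, where $c_u=0$ for $u\notin\{-1,0,1\}^d$ and $f$ is invariant under each substitution $x_i\mapsto x_i^{-1}$.
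\end{description}
Lights Out is the family of type T with $p=2$ and $f=1+\sum_i(x_i+x_i^{-1})$.

For one level, the dependence on $n$ is well understood. Papers \cite{YWX,DWWG} study the period of reversibility. Wang and Wang \cite{WW} prove that the determinant and the inverse of a banded Toeplitz matrix over $\F_p$ are periodic, so that one finite computation settles all orders.

For several levels, the known criteria treat one size at a time, through Chebyshev polynomials \cite{Sut}, Kronecker sums \cite{CSAS} or points on a hypersurface \cite{Zai}. Hunziker, Machiavelo and Park \cite{HMP} found infinitely many primitive irreversible square grids over $\F_2$ and $\F_3$, so no finite list of divisibility conditions suffices. Zaidenberg \cite{Zai} asks for the singular sizes and the nullities of multilevel circulants, and regards the problem as out of reach. In characteristic zero the nullity of a circulant is a quasi-polynomial, that is, a polynomial on each residue class to some modulus \cite{SA}. The reason is that the torsion points of a variety lie on finitely many cosets contained in it \cite{Lau}. Over $\Fb$ every point of the torus is a torsion point, and this argument is lost.

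In this paper we show that the periodic description returns once a small set of sizes is removed. Densities in $\Z_+^e$ are taken over $[1,X]^e$ as $X\to\infty$. We call a set \emph{almost periodic} if, for every $\eta>0$, it differs from a union of residue classes to some modulus by a set of upper density at most $\eta$. Such a set has a density. For types C and T in any dimension, the nullity equals a computable quasi-polynomial for all but a proportion $\eta$ of the sizes (Theorem~\ref{main}). Hence the invertible sizes are almost periodic, and we determine exactly when their density is positive (Theorem~\ref{positive}). To our knowledge, the existence and positivity of this density are new even for the $n\times n$ Lights Out board. For scalar symbols with two levels and independent side lengths, one level may be any banded Toeplitz matrix, as in \cite{WW}, and invertibility is still almost periodic (Theorem~\ref{cylinder}).

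The main difficulty is to exclude accidental relations among $m$-th roots of unity. Let $\ord_m(p)$ be the multiplicative order of $p$ modulo $m$. Voloch's method for plane curves \cite{Vol} needs $\ord_m(p)$ to exceed about $m^{1/2}$. The result of Kedlaya and Yekhanin \cite{KY} for $t$-term relations, with $p=2$ and $m$ prime, needs $\ord_m(2)>2m^{1-1/(t-1)}$. The bound of \cite{KR} for a typical $m$ is only slightly above $m^{1/2}$. We close this gap with an amplification argument that works for any number of terms. For the Toeplitz level with an arbitrary band we use a second argument, which counts the zeros of its determinant in short windows of orders.

There are four sections. Section~\ref{s2} proves the required facts about roots of unity. Section~\ref{s3} applies them to the matrices and gives examples. Section~\ref{s4} states what remains open.

\section{Roots of unity of typical order \label{s2}}

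For $p\nmid m$, let $\mu_m\subset\Fb^*$ be the group of $m$-th roots of unity. The letters $\ell,\ell'$ denote primes, and $A\ll B$ means $A=O(B)$.

\subsection{Regular orders}

\begin{definition}
Let $0<\varepsilon\le1$ and $K\ge1$. An integer $m$ prime to $p$ is \emph{$(\varepsilon,K)$-regular} if $\ord_b(p)\ge b^\varepsilon/K$ for every divisor $b$ of $m$.
\end{definition}

\begin{proposition}\label{EM}
\cite{EM} (see also \cite{Ford}) There are $\beta,\delta\in(0,1)$ such that $\ord_\ell(p)\ge \ell^{1/2}\exp((\log \ell)^\delta)$ for all but $O(X/(\log X)^{1+\beta})$ primes $\ell\le X$.
\end{proposition}

Put $\Phi(b)=b^{1/2}\exp(\tfrac12(\log b)^\delta)$, so that $\Phi(bb')\le\Phi(b)\Phi(b')$. Let $\RK$ be the set of integers $N=p^am$, with $p\nmid m$, such that
\begin{equation}\label{RK}
p^a\le K\quad\text{and}\quad \ord_b(p)\ge\Phi(b)/K\ \text{ for every } b\mid m .
\end{equation}
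In particular, $m$ is then $(\frac12,K)$-regular. Kurlberg and Rudnick \cite{KR} prove a bound of this shape for almost all moduli. We need it for all divisors at once.

\begin{theorem}\label{typical}
For every $\eta>0$ there is a $K$ such that, for all $X$, at most $\eta X$ integers $N\le X$ lie outside $\RK$.
\end{theorem}

\begin{proof}
Let $z\ge\max(p,16)$, and let $N_z$ be the largest divisor of $N$ composed of primes $\le z$. Consider three conditions.
\begin{enumerate}
\item $N_z\le K_0$.
\item Every prime $\ell>z$ dividing $N$ satisfies the bound of Proposition~\ref{EM}, and $\ell^2\nmid N$.
\item Every such $\ell$ satisfies $\prod_{\ell'\mid N,\ \ell'<\ell}\gcd(\ell-1,\ell'-1)\le\exp(\frac12(\log\ell)^\delta)$.
\end{enumerate}
Suppose they hold. A divisor $b$ of $m$ has the form $b_0\ell_1\cdots\ell_k$ with $b_0\le K_0$ and $z<\ell_1<\dots<\ell_k$. The number $r_i=\ord_{\ell_i}(p)$ divides $\ell_i-1$, so
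\[
\ord_b(p)\ge\operatorname{lcm}(r_1,\dots,r_k)\ge\prod_i\frac{r_i}{\prod_{j<i}\gcd(r_i,r_j)}\ge\prod_i\Phi(\ell_i)\ge\frac{\Phi(b)}{\Phi(K_0)}.
\]
Thus $N\in\RK$ for $K\ge\max(K_0,\Phi(K_0))$.

We now count the failures. Since $\sum_{N\le X}\log N_z\le X\sum_{\ell\le z}\frac{\log\ell}{\ell-1}\ll X\log z$, we have
\begin{equation}\label{smooth}
\#\{N\le X: N_z>K_0\}\ll X\log z/\log K_0 .
\end{equation}
By Proposition~\ref{EM} and partial summation, the second condition fails for $O(X(\log z)^{-\beta})$ integers. For the third, fix $\ell$ and sum the logarithm of the product over the multiples $N\le X$ of $\ell$. With $\Lambda$ the von Mangoldt function, the sum is at most
\[
\frac X\ell\sum_{u\mid \ell-1}\Lambda(u)\sum_{\substack{\ell'<\ell\\ \ell'\equiv1\ (\mathrm{mod}\ u)}}\frac1{\ell'}
\ll\frac X\ell\log\log\ell\sum_{u\mid\ell-1}\frac{\Lambda(u)}{\varphi(u)}\ll\frac X\ell(\log\log\ell)^2 ,
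\]
where the first estimate follows from the Brun--Titchmarsh inequality. By Markov's inequality, the third condition fails for
\[
\ll X\sum_{\ell>z}\frac{(\log\log\ell)^2}{\ell(\log\ell)^{\delta}}\ll X(\log z)^{-\delta/2}
\]
integers. It remains to choose $z$ large, and then $K_0$ large.
\end{proof}

\subsection{Zeros of a fixed polynomial}

For a nonempty finite set $A\subset\Fb^*$, let $\rho(A)$ be the dimension of its $\F_q$-span. Write $AA'$ for the set of products. Then $\rho(AA')\le\rho(A)\rho(A')$. Moreover, $\rho(A)$ does not change when $A$ is multiplied by a nonzero element or when $x\mapsto x^q$ is applied to it. We use three known tools.

\begin{proposition}\label{Bourgain}
\cite{Bou} For every $\varepsilon>0$ there are $\gamma>0$ and $C_0\ge1$ with the following property. If $b$ is any modulus, $H$ is a subgroup of $(\Z/b)^*$ with $|H|\ge b^{\varepsilon}$, and $\gcd(\xi,b)=1$, then
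\[
\Big|\sum_{h\in H}\exp(2\pi i\xi h/b)\Big|\le C_0|H|\,b^{-\gamma}.
\]
\end{proposition}

The second tool is a linear form of Ruzsa's inequality (see Lecouvey \cite{Lec}). The proof is that of Petridis \cite{Pet}.

\begin{proposition}\label{Ruzsa}
For nonempty finite sets $A,A',A''\subset\Fb^*$, we have $\rho(AA')\rho(A'')\le\rho(AA'')\rho(A'A'')$.
\end{proposition}

\begin{proof}
Let $U,U',Z$ be the three spans. A product of subspaces means the span of the products. Choose a nonzero subspace $Z_0\subset Z$ that minimizes $\lambda=\dim UZ_0/\dim Z_0$. Let $v_1,\dots,v_k$ be a basis of $U'$, and put $Z_j=\{z\in Z_0: zv_j\in\sum_{i<j}Z_0v_i\}$. Adding $Z_0v_j$ to $\sum_{i<j}Z_0v_i$ raises the dimension by $\dim Z_0-\dim Z_j$. Adding $UZ_0v_j$ to $\sum_{i<j}UZ_0v_i$ raises it by at most $\dim UZ_0-\dim UZ_j\le\lambda(\dim Z_0-\dim Z_j)$. Hence
\[
\dim UU'\le\dim UZ_0U'\le\lambda\dim Z_0U'\le\frac{\dim UZ}{\dim Z}\dim U'Z.\qedhere
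\]
\end{proof}

The third tool is a weak form of the bounds for sparse equations in \cite{CFKLLS}.

\begin{proposition}\label{sparse}
Let $\zeta_1,\dots,\zeta_t\in\mu_m$, and suppose that every ratio $\zeta_i/\zeta_j$ with $i\ne j$ has order greater than $G\ge1$. If $c_1,\dots,c_t\in\Fb^*$, then $\sum_ic_i\zeta_i^y=0$ for a proportion at most $4G^{-2^{-t}}$ of the residues $y\in\Z/m$.
\end{proposition}

\begin{proof}
There are no zeros if $t=1$. Let $t>1$ and let $\sigma$ be the proportion. We may assume $\sigma\ge2/G$. At least half of the cyclic gaps between consecutive zeros are at most $2/\sigma$, so some gap $b\le G$ occurs at least $\sigma^2m/4$ times. At the start $y$ of each such gap, $\sum_{i<t}c_i(\zeta_i^b-\zeta_t^b)\zeta_i^y=0$. These coefficients are nonzero, so induction gives $\sigma^2/4\le4G^{-2^{-(t-1)}}$.
\end{proof}

For $\alpha\in\mu_m^D$ and $\mathbf e\in\Z^D$, write $\alpha^{\mathbf e}=\prod_j\alpha_j^{e_j}$. For $h\in\Z/m$, write $\alpha^h=(\alpha_1^h,\dots,\alpha_D^h)$. Put
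\[
\alpha[W]=\{\alpha^{\mathbf e}:\mathbf e\in\{0,\dots,W-1\}^D\}.
\]
We call $\alpha$ \emph{$B$-independent} if $\alpha^{\mathbf e}\ne1$ whenever $0<\|\mathbf e\|_\infty\le B$. Let $H$ be the subgroup of $(\Z/m)^*$ generated by $q$. Then $\rho(\alpha^h[W])=\rho(\alpha[W])$ for $h\in H$.

A polynomial relation makes $\rho(\alpha[W])$ much smaller than $W^D$, and every conjugate $\alpha^h$ has the same defect. We will join two groups of conjugates along a common product that has no defect. This increases the defect per coordinate, which cannot happen indefinitely. The next theorem supplies the conjugates.

\begin{theorem}\label{step}
Fix $q,\varepsilon,K$. There is an integer $s\ge2$ such that, for all positive integers $D,W,B'$, some $B$ has the following property. If $m$ is $(\varepsilon,K)$-regular and $\alpha\in\mu_m^D$ is $B$-independent, then there are $h_1,\dots,h_{2s}\in H$ and $y\in\Z/m$ with
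\begin{equation}\label{equal}
h_1+\dots+h_s=y=h_{s+1}+\dots+h_{2s}
\end{equation}
such that
\begin{enumerate}
\item[(a)] $\rho(\alpha^y[W])=W^D$;
\item[(b)] the concatenation $\alpha'=(\alpha^{h_1},\dots,\alpha^{h_{2s-1}})\in\mu_m^{(2s-1)D}$ is $B'$-independent.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\xi\in\Z/m$, put $\psi(\xi)=|H|^{-1}|\sum_{h\in H}\exp(2\pi i\xi h/m)|$. Take $\gamma,C_0$ from Proposition~\ref{Bourgain} with exponent $\varepsilon/2$, and fix an integer $s\ge\max(2,3/\gamma)$. Suppose $\xi$ has additive order $b$. The image of $H$ modulo $b$ has at least $b^\varepsilon/(qK)$ elements. Therefore $\psi(\xi)\le C_0b^{-\gamma}$ once $b\ge b_1=(qK)^{2/\varepsilon}$. At most $b$ residues have order $b$, so
\begin{equation}\label{moment}
\sum_{\xi\in\Z/m}\psi(\xi)^s\le b_1^2+2C_0^s=:C .
\end{equation}

Let $B=G\max(W,B')$, where the integer $G$ is chosen below. Draw $h_1,\dots,h_{2s}$ independently and uniformly from $H$. By the Cauchy--Schwarz inequality, the two sums in Eq.~\eqref{equal} agree with probability at least $1/m$. We condition on this event and bound the probabilities that (a) and (b) fail.

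By Fourier inversion and Eq.~\eqref{moment}, a sum of $s$ independent elements of $H$ takes any value with probability at most $C/m$. So each value of $y$ has conditional probability at most $C^2/m$. If (a) fails, then $\alpha^y$ is a zero of a nonzero polynomial over $\F_q$ of degree less than $W$ in each variable. There are fewer than $q^{W^D}$ such polynomials. The ratio of two of their monomials, evaluated at $\alpha$, has order greater than $G$. By Proposition~\ref{sparse}, (a) fails with conditional probability at most
\begin{equation}\label{faila}
4C^2q^{W^D}G^{-2^{-W^D}} .
\end{equation}

For (b), fix $\mathbf e_1,\dots,\mathbf e_{2s-1}\in\Z^D$ of norm at most $B'$, with some $\mathbf e_a\ne0$, and put $\mathbf e_{2s}=0$. Let $\zeta$ generate $\mu_m$. Write $\alpha^{\mathbf e_i}=\zeta^{\pm u_i}$, with the plus sign for $i\le s$ and the minus sign for $i>s$. Then $u_{2s}=0$, and $u_a$ has order greater than $G$. With the same signs, the conditioning event is $\sum\pm h_i=0$, and the relation $\prod_i(\alpha^{\mathbf e_i})^{h_i}=1$ is $\sum\pm u_ih_i=0$. By Fourier inversion, its conditional probability is at most
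\begin{equation}\label{double}
\frac1m\sum_{\xi,\xi'\in\Z/m}\ \prod_{i=1}^{2s}\psi(\xi+\xi'u_i).
\end{equation}
There are $2s-2\ge s$ factors with $i\notin\{a,2s\}$. By the arithmetic--geometric mean inequality and $\psi\le1$, their product is at most the average of $\psi(\xi+\xi'u_i)^s$ over these $i$. For each such $i$, one of $u_a-u_i$ and $u_{2s}-u_i$ has order greater than $\sqrt G$. Call it $w$. Keep the corresponding factor, bound the remaining one by $1$, and shift $\xi$. This bounds Eq.~\eqref{double} by an average of sums
\[
\sum_\xi\psi(\xi)^s\cdot\frac1m\sum_{\xi'}\psi(\xi+\xi'w)\le C\,(C/\sqrt G)^{1/s}.
\]
Here we used H\"older's inequality and Eq.~\eqref{moment} on a coset with more than $\sqrt G$ elements. So (b) fails with conditional probability at most
\begin{equation}\label{failb}
(2B'+1)^{(2s-1)D}C^2G^{-1/(2s)} .
\end{equation}
Choose $G$ so that the bounds \eqref{faila} and \eqref{failb} have sum less than $1$.
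\end{proof}

\begin{theorem}\label{nozero}
Let $g\in\F_q[x_1,\dots,x_d]$ be nonzero, and fix $\varepsilon,K$. There is a $B$ such that, for every $(\varepsilon,K)$-regular $m$, no $B$-independent point of $\mu_m^d$ is a zero of $g$.
\end{theorem}

\begin{proof}
Let $E\ge1$ bound the degree of $g$ in each variable. Take $s$ from Theorem~\ref{step}, and put $W=dE\,2^{(2s+1)d}$. For a tuple $\alpha$ of any length $D$, define
\[
\theta(\alpha)=\log_2W-\frac1D\log_2\rho(\alpha[W]).
\]
Clearly $\theta(\alpha)\le\log_2W$.

Suppose first that $D=d$ and $g(\alpha)=0$. The $(W-E)^d$ polynomials $x^{\mathbf e}g$ with $0\le e_j<W-E$ are linearly independent and vanish at $\alpha$. Hence $\rho(\alpha[W])\le W^d-(W-E)^d\le dEW^{d-1}$, which gives $\theta(\alpha)\ge2s+1$.

Now let $\alpha$ be any tuple to which Theorem~\ref{step} applies, and put
\[
A=\alpha^{h_1}[W]\cdots\alpha^{h_s}[W],\qquad A'=\alpha^{h_{s+1}}[W]\cdots\alpha^{h_{2s}}[W],\qquad A''=\alpha^y[W].
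\]
By Eq.~\eqref{equal}, $AA''\subset\alpha^{h_1}[2W]\cdots\alpha^{h_s}[2W]$. The set $\alpha[2W]$ is covered by $2^D$ multiples of $\alpha[W]$, so $\rho(AA'')\le(2^D\rho(\alpha[W]))^s$. The same bound holds for $A'A''$. Since $\alpha'[W]\subset AA'$, Proposition~\ref{Ruzsa} and (a) give
\[
\rho(\alpha'[W])\le\big(2^D\rho(\alpha[W])\big)^{2s}\,W^{-D}.
\]
Taking logarithms and dividing by $(2s-1)D$, we obtain
\begin{equation}\label{gain}
\theta(\alpha')\ge\theta(\alpha)+\frac{\theta(\alpha)-2s}{2s-1}.
\end{equation}

Let $k=\lceil2s\log_2W\rceil$ and $B_k=1$. For $i=k-1,\dots,0$, let $B_i$ be the number given by Theorem~\ref{step} for $D=(2s-1)^id$ and $B'=B_{i+1}$. Starting from a $B_0$-independent zero of $g$, we could apply that theorem $k$ times, by (b). By Eq.~\eqref{gain}, each application raises $\theta$ by at least $1/(2s-1)$. The last tuple would have $\theta>\log_2W$, which is impossible.
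\end{proof}

A \emph{coset} is a translate $\omega\Gamma$ of a subtorus $\Gamma$ of $(\Fb^*)^d$. Single points are cosets. We write $[P]$ for $1$ if the statement $P$ holds and $0$ otherwise.

\begin{corollary}\label{cosets}
Let $V\subset(\Fb^*)^d$ be an algebraic set, and fix $\varepsilon,K$. There is a finite union of cosets $Y\subset V$ such that $V\cap\mu_m^d=Y\cap\mu_m^d$ for all $(\varepsilon,K)$-regular $m$. For these $m$,
\begin{equation}\label{count}
|V\cap\mu_m^d|=\sum_ia_i\,m^{e_i}\,[\,b_i\mid m\,],
\end{equation}
where the sum is finite, the integers $a_i,e_i,b_i$ do not depend on $m$, $0\le e_i\le d$, and $p\nmid b_i$.
\end{corollary}

\begin{proof}
We use induction on $d$. If $d=0$ or $V$ is the whole torus, take $Y=V$. Otherwise a nonzero polynomial over some $\F_q$ vanishes on $V$. By Theorem~\ref{nozero}, every point of $V\cap\mu_m^d$ satisfies one of finitely many fixed equations $x^{\mathbf e}=1$ with $\mathbf e\ne0$. A monomial change of coordinates from $GL_d(\Z)$ preserves $\mu_m^d$ and turns such an equation into $x_d^j=1$. Apply the induction hypothesis to the slices $V\cap\{x_d=\omega\}$ with $\omega^j=1$. This gives $Y$.

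In suitable coordinates a coset is $(\Fb^*)^e\times\{\omega\}$. It contains $m^e$ points of $\mu_m^d$ if the order of $\omega$ divides $m$, and none otherwise. By the Smith normal form, an intersection of cosets is a finite disjoint union of cosets. Inclusion--exclusion now gives Eq.~\eqref{count}.
\end{proof}

\subsection{Zeros of banded Toeplitz determinants}

A Toeplitz level with a wide band leads to polynomials whose degree grows with the order. Corollary~\ref{cosets} does not cover them, and we use their recurrence instead.

\begin{proposition}\label{recurrence}
\cite{Cin,WW} (see also \cite{AK}) Over any field, the determinants of the scalar banded Toeplitz matrices with a fixed one-level symbol satisfy, for all large orders, a linear recurrence with constant coefficients. Over a finite field they are therefore eventually periodic.
\end{proposition}

The next count comes from Derksen's Frobenius splitting argument \cite{Der}. We include the proof because we need a bound that does not depend on the coefficients.

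\begin{proposition}\label{Derksen}
Let $w_1,\dots,w_t$ be nonzero elements of a field of characteristic $p$, with no ratio $w_i/w_{i'}$ $(i\ne i')$ algebraic over $\F_p$. If $c_1,\dots,c_t$ are not all zero, then $\sum_ic_iw_i^j=0$ for at most $(pe+1)^{t-1}$ integers $0\le j<p^e$.
\end{proposition}

\begin{proof}
We use induction on $t$ and $e$. The cases $t=1$ and $e=0$ are clear. We may assume $w_1=1$. Put $L=\F_p(w_2,\dots,w_t)$. This field is finitely generated and infinite, so $L\ne L^p$. By expanding the $c_i$ in a basis over $L$, we may assume $c_i\in L$. By induction on $t$, we may also assume that all $c_i$ are nonzero.

Fix $0\le b<p$ and let $j=b+pj'$. Write $c_iw_i^b=\sum_\lambda\lambda\,c_{i,\lambda}^p$, where $\lambda$ runs through a basis of $L$ over $L^p$. The equation becomes the system $\sum_ic_{i,\lambda}w_i^{j'}=0$. If this system has rank at least two, it yields a nontrivial equation with at most $t-1$ terms. If it has rank one, then $c_iw_i^b/c_1\in L^p$ for all $i$. This happens for at most one $b$, since otherwise every $w_i$ would lie in $L^p$. With $u=p(e-1)+1$, the number of zeros is thus at most $u^{t-1}+pu^{t-2}\le(pe+1)^{t-1}$.
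\end{proof}

Let $f(x,y)$ be a scalar symbol over $\F_q$. Regard it as a one-level symbol in $x$, and let $D_k(y)\in\F_q[y,y^{-1}]$ be its Toeplitz determinant of order $k$.

\begin{theorem}\label{window}
There are integers $Q_0$ and $C$ such that each residue class modulo $Q_0$ is of one of two kinds. In a \emph{null} class, $D_k=0$ for all large $k$. In a \emph{live} class, every $\zeta\in\Fb^*$ of degree $r$ over $\F_q$ satisfies
\begin{equation}\label{windowbound}
\#\{k\le X\text{ in the class}: D_k(\zeta)=0\}\le CX\,\frac{(1+\log r)^C}{r}\qquad(X\ge r).
\end{equation}
\end{theorem}

\begin{proof}
By Proposition~\ref{recurrence}, for large $k$ the sequence $D_k$ is a fixed linear combination of terms $\binom kiw^k$, with $w\ne0$ algebraic over $\F_q(y)$. Let $Q_0$ be divisible by a large power of $p$ and by the orders of all ratios $w/w'$ that are roots of unity. For a large $k_1$ in a given class, we then have
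\[
u_j:=D_{k_1+Q_0j}=\sum_{i=1}^tc_iw_i^j\qquad(j\ge0),
\]
where all $c_i\neq0$ and the $w_i$ are as in Proposition~\ref{Derksen}. If $t=0$, the class is null. Let $t\ge1$ and define
\begin{equation}\label{minor}
\Delta(j_1,\dots,j_t)=\det\big[u_{j_a+b}\big]_{1\le a\le t,\ 0\le b<t}=\det\big[w_i^{j_a}\big]_{a,i}\ \prod_ic_i\prod_{i<i'}(w_{i'}-w_i).
\end{equation}
The Laurent polynomials $\Delta_0=\Delta(0,\dots,t-1)$ and $\Delta_1=\Delta(1,\dots,t)$ are nonzero, and $\Delta_1/\Delta_0=\prod_iw_i$. Hence, for $j_0\ge0$,
\begin{equation}\label{shift}
\Delta_0^{j_0}\,\Delta(j_0+j_1,\dots,j_0+j_t)=\Delta_1^{j_0}\,\Delta(j_1,\dots,j_t).
\end{equation}

The exponents in $D_k$ are $O(k)$. So there is a $C_1$ such that any two exponents in $\Delta(j_1,\dots,j_t)$ differ by at most $C_1J$ when all $j_a<J$. Take $J=\lfloor(r-1)/C_1\rfloor$. Such a Laurent polynomial can then vanish at $\zeta$ only if it is zero. The bound \eqref{windowbound} is trivial for bounded $r$, so we may assume $J\ge1$ and $\Delta_1(\zeta)\ne0$.

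Fix $j_0$, and let $Z=\{0\le j<J: u_{j_0+j}(\zeta)=0\}$. If $j_1,\dots,j_t\in Z$, the left side of Eq.~\eqref{shift} vanishes at $\zeta$, because the determinant has a zero column there. Therefore $\Delta(j_1,\dots,j_t)$ vanishes at $\zeta$, and so it is zero. By Eq.~\eqref{minor}, the vectors $(w_1^j,\dots,w_t^j)$ with $j\in Z$ lie in a hyperplane. Proposition~\ref{Derksen} gives $|Z|\ll(1+\log r)^{t-1}$. Finally, $O(X/r)$ windows of length $J$ cover all but boundedly many of the $k\le X$ in the class.
\end{proof}

\section{Almost periodic nullity and invertibility over $\F_p$ \label{s3}}

\subsection{Cubes of any dimension}

Let $M_n$ be of type C or T, and let $\nu(n)$ be its nullity. We treat the two types together with the following notation.
\[
\begin{array}{l|l|l|l|l}
 & A_n & \tau(x) & v & N\\ \hline
\text{type C} & C_n(x) & x & n & n\\
\text{type T} & T_n(x+x^{-1}) & x+x^{-1} & n+1 & 2(n+1)
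\end{array}
\]
We always write $N=p^am$ with $p\nmid m$. In both types $f=g(\tau(x_1),\dots,\tau(x_d))$, where $g$ has degree at most one in each variable for type T. The matrix $M_n$ is obtained from $g$ by letting the $i$-th variable act as $A_n$ on the $i$-th level.

The spectrum of $A_n$ is classical (compare \cite{Sut,CSAS}). Its characteristic polynomial $\chi_n$ is also its minimal polynomial. We have $\chi_n(x)=x^N-1$ for type C and $\chi_n(x+x^{-1})=x^{-n}(x^N-1)/(x^2-1)$ for type T. So the eigenvalues are among the $\tau(\zeta)$ with $\zeta\in\mu_m$, and their multiplicities are
\begin{equation}\label{mult}
e_a(\zeta)=\begin{cases}\lfloor(p^a-1)/2\rfloor&\text{for type T and }\zeta^2=1,\\ p^a&\text{otherwise.}\end{cases}
\end{equation}
In the first case we used $\tau(x)-\tau(\zeta)=(x-\zeta)^2/x$. In particular, for type T, $\tau(\pm1)$ is an eigenvalue exactly when $p\mid v$. Triangularizing $A_n$ shows that $M_n$ is singular exactly when $\det f(\alpha)=0$ for some $\alpha\in\mu_m^d$ with all $e_a(\alpha_i)>0$.

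\begin{theorem}\label{formula}
For each $a\ge0$ there is a function $w_a$ on $(\Fb^*)^d$, independent of $m$, such that
\begin{equation}\label{nullity}
\nu(n)=\sum_{\alpha\in\mu_m^d}w_a(\alpha).
\end{equation}
It is a finite rational linear combination of indicator functions of algebraic sets, and it vanishes where $\det f\ne0$.
\end{theorem}

\begin{proof}
Over $\Fb$, the matrix $M_n$ is similar to multiplication by $g$ on $(\Fb[t_1,\dots,t_d]/(\chi_n(t_1),\dots,\chi_n(t_d)))^\kappa$. By the Chinese remainder theorem, this space splits according to the $d$-tuples of eigenvalues. Let $\nu_a(\alpha)$ be the nullity of $g(\tau(\alpha_1)+y_1,\dots,\tau(\alpha_d)+y_d)$ acting on
\[
\Big(\Fb[y_1,\dots,y_d]\big/\big(y_1^{e_a(\alpha_1)},\dots,y_d^{e_a(\alpha_d)}\big)\Big)^\kappa .
\]
It is zero if $\det f(\alpha)\neq0$. For type C, take $w_a=\nu_a$. For type T, take $w_a(\alpha)=2^{-j}\nu_a(\alpha)$ with $j=\#\{i:\alpha_i^2\ne1\}$, since $2^j$ points give the same tuple of eigenvalues. This proves Eq.~\eqref{nullity}.

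Partition the torus according to the set $\{i:\alpha_i^2=1\}$. On each part, $\nu_a$ is the nullity of a matrix of fixed size whose entries are Laurent polynomials in $\alpha$. Its level sets are defined by the vanishing and nonvanishing of minors, so $w_a$ has the stated form.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $M_n$ be of type C or T, with any number of levels. For every $\eta>0$ there is a quasi-polynomial $\pi$ such that
\[
\#\{n\le X:\nu(n)\ne\pi(n)\}\le\eta X\qquad\text{for all }X.
\]
For fixed $p$, there is an algorithm that computes $\pi$ from $f$ and a rational $\eta$.
\end{theorem}

\begin{proof}
Since $N\le4n$, Theorem~\ref{typical} gives a $K$ such that $N\in\RK$ for all but $\eta X$ of the sizes $n\le X$. For these sizes, $p^a\le K$ and $m$ is $(\frac12,K)$-regular. Apply Corollary~\ref{cosets} to the finitely many algebraic sets that occur in the functions $w_a$ with $p^a\le K$. By Eq.~\eqref{nullity}, whenever $N\in\RK$ the nullity equals a fixed finite sum
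\begin{equation}\label{pi}
\pi(n)=\sum_{p^a\le K}\ [\,p^a\mid N,\ p^{a+1}\nmid N\,]\ \sum_ic_{a,i}\,(N/p^a)^{e_{a,i}}\,[\,b_{a,i}\mid N\,]
\end{equation}
with rational $c_{a,i}$. Each bracket is periodic in $n$, so $\pi$ is a quasi-polynomial.

For fixed $p$, the analytic inputs enter only through finitely many constants, which can be built into an algorithm. They are the constants in the proof of Theorem~\ref{typical} and those of Proposition~\ref{Bourgain} for the exponent $1/4$. The computation then has three steps.
\begin{enumerate}
\item Find $K$ from the estimates in the proof of Theorem~\ref{typical}.
\item For $p^a\le K$, express $w_a$ through minors as in Theorem~\ref{formula}.
\item Run the induction of Corollary~\ref{cosets}, taking each $B$ from Theorem~\ref{nozero} and the bounds \eqref{faila} and \eqref{failb}. Collect the terms of Eq.~\eqref{pi}.\qedhere
\end{enumerate}
\end{proof}

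Thus, after a precomputation that does not involve $n$, a bounded number of integer operations gives the correct nullity for a proportion at least $1-\eta$ of all sizes.

\begin{corollary}\label{density}
Let $M_n$ be of type C or T. For each $j\ge0$, the set $\{n:\nu(n)=j\}$ is almost periodic, and its density $\mathfrak d_j$ can be computed to any precision. If the set $\det f=0$ contains no coset of positive dimension, then $\sum_j\mathfrak d_j=1$.
\end{corollary}

\begin{proof}
Up to a finite set, $\{n:\pi(n)=j\}$ is a computable union of residue classes. It differs from $\{n:\nu(n)=j\}$ by a set of upper density at most $\eta$. Under the last hypothesis, Corollary~\ref{cosets} and Theorem~\ref{formula} show that $\nu$ is bounded on the sizes with $N\in\RK$. Hence $\sum_j\mathfrak d_j\ge1-\eta$ for every $\eta$.
\end{proof}

\begin{definition}
A family of type C is \emph{degenerate} if $\det f(1,\dots,1)=0$. A family of type T is \emph{degenerate} if $\det f(\sigma_1t^{k_1},\dots,\sigma_dt^{k_d})$ vanishes identically in $t$ for some signs $\sigma_i=\pm1$ and some nonzero integers $k_i$.
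\end{definition}

\begin{theorem}\label{positive}
Let $M_n$ be of type C or T. If the family is degenerate, then $M_n$ is singular for all large $n$. Otherwise the invertible sizes have density $\mathfrak d_0>0$. In that case, for every $\varepsilon>0$, only $O(X^{\varepsilon})$ of the sizes $n\le X$ with $v$ prime are singular.
\end{theorem}

\begin{proof}
Suppose the family is degenerate. For type C, the point $(1,\dots,1)$ makes every $M_n$ singular. For type T, use the point $(\sigma_it^{k_i})_i\in\mu_m^d$. If $p\mid v$, take $t=1$. If $p\nmid v$, take a generator $t$ of $\mu_m$. Then $m\ge v$, so no coordinate has square $1$ once $v>2\max|k_i|$. In both cases $M_n$ is singular by Eq.~\eqref{mult}.

Now suppose the family is not degenerate. We claim that, for all $\varepsilon$ and $K$, there is a $z\ge p$ such that $M_n$ is invertible whenever $v$ is $(\varepsilon,K)$-regular and has no prime factor $\le z$.

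For such $v$, the integer $m\in\{v,2v\}$ is $(\varepsilon,2K)$-regular. Apply Corollary~\ref{cosets} to $V=\{\det f=0\}$ with these parameters. Choose $z$ larger than $p$ and than the order of $\omega$ for each of the resulting cosets $\omega\Gamma$. Suppose $M_n$ is singular. Then one of these cosets contains a point $\alpha\in\mu_m^d$, and for type T we can take all $\alpha_i^2\ne1$, because $p\nmid v$. The order of $\alpha$ modulo $\Gamma$ divides both $m$ and the order of $\omega$. For type C this gives $\alpha\in\Gamma$, so $(1,\dots,1)\in V$. For type T it gives $\alpha^2\in\Gamma$. Since $v$ is odd, the sign vector $\sigma=\alpha^v$ lies in $\alpha\Gamma$, so $\sigma\Gamma\subset V$. No coordinate is constant on $\Gamma$, because all $\alpha_i^2\neq1$. Hence $\Gamma$ contains a subgroup $\{(t^{k_1},\dots,t^{k_d})\}$ with all $k_i\ne0$. In both types the family would be degenerate, and the claim follows.

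Take $\varepsilon=\frac12$, and take $K$ from Theorem~\ref{typical} with $\eta=\frac12$. By Eq.~\eqref{smooth}, there is a $K_0$ such that at least $X/4-1$ integers $u\le X$ lie in $\RK$ and have $u_z\le K_0$. The claim applies to each $v=u/u_z>1$, and each $v$ comes from at most $K_0$ integers $u$. Therefore $\mathfrak d_0\ge1/(4K_0)$.

Finally, apply the claim with parameters $(\varepsilon/2,1)$, where we may assume $\varepsilon\le1$. A large prime $v\le X$ that gives a singular matrix must have $\ord_v(p)<X^{\varepsilon/2}$. It therefore divides $\prod_{r<X^{\varepsilon/2}}(p^r-1)$, which has $O(X^\varepsilon)$ prime factors.
\end{proof}

\begin{example}\label{vN}
Consider any scalar nearest-neighbour rule $f=c+\sum_{i=1}^d(a_ix_i+b_ix_i^{-1})$ over $\F_p$ with null boundary, as in \cite{CSAS}. No symmetry is assumed. The matrix $T_n(f)$ is a Kronecker sum, and its determinant depends only on $n$, $c$ and the products $a_ib_i$. So we may replace $a_i$ and $b_i$ by $\gamma_i=\sqrt{a_ib_i}\in\F_{p^2}$, which gives a family of type T. If $c+\sum_i\sigma_i\gamma_i(t^{k_i}+t^{-k_i})$ is zero with all $k_i\ne0$, then its constant term and the sum of its coefficients at positive powers vanish:
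\begin{equation}\label{signs}
c=0\quad\text{and}\quad\sigma_1\gamma_1+\dots+\sigma_d\gamma_d=0 .
\end{equation}
The converse holds with all $k_i=1$. Hence the reversible cubes always have a density, and it is positive exactly when Eq.~\eqref{signs} fails for every choice of signs. In particular, it is positive for Lights Out with $p$ colours in every dimension.
\end{example}

\begin{example}
Consider the usual Lights Out board, with $f=1+x+x^{-1}+y+y^{-1}$ over $\F_2$. If $\zeta$ has order $5$ and $\omega$ has order $3$, then $f(\zeta,\zeta^2)=f(1,\omega)=0$. So $M_n$ is singular when $5$ or $6$ divides $n+1$, and $0<\mathfrak d_0\le2/3$. Substituting $(\omega_1t^{k_1},\omega_2t^{k_2})$ shows that the curve $f=0$ contains no coset of positive dimension. By Corollary~\ref{density}, the nullity has a limiting probability distribution.

Exact periodicity fails here (compare \cite{HMP}). By the shape of the Newton polygon, a proper factor of $f$ would be a binomial and would give a coset. So the curve is absolutely irreducible. By the Weil bound, it has a point over $\F_{2^k}$ with $x,y\notin\{0,1\}$ for every large $k$. Then $M_n$ is singular whenever $2^k-1$ divides $n+1$. These moduli are pairwise coprime for prime $k$, so every residue class contains infinitely many singular sizes. Since $\mathfrak d_0>0$, invertibility is not eventually periodic.
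\end{example}

\subsection{Cylinders and rectangles with an arbitrary band}

Let $f(x,y)$ be a scalar symbol over $\F_q$. We now make the first level Toeplitz of order $k$, with no restriction on its band, and the second level of type C or T and of order $n$:
\begin{equation}\label{Mkn}
M_{k,n}=\begin{cases}
\sum_jT_k(f_j)\otimes A_n^j&\text{for type C, where }f=\sum_jf_j(x)y^j,\\
T_k(f_0)\otimes I_n+T_k(f_1)\otimes A_n&\text{for type T, where }f=f_0(x)+f_1(x)(y+y^{-1}).
\end{cases}
\end{equation}
The first case covers every scalar linear rule on a cylinder. The second includes every $3\times3$ rule with a horizontal or vertical mirror axis on a rectangle with null boundary. Triangularizing $A_n$ shows that $M_{k,n}$ is singular exactly when $D_k(\zeta)=0$ for some $\zeta$ such that $\tau(\zeta)$ is an eigenvalue of $A_n$.

\begin{theorem}\label{cylinder}
For the matrices in Eq.~\eqref{Mkn}, the set of pairs $(k,n)$ with $M_{k,n}$ invertible is almost periodic. Its density is positive unless there is a $k_0$ such that $M_{k,n}$ is singular for all $k\ge k_0$ and all $n$.
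\end{theorem}

\begin{proof}
For large $k$ in a null class of Theorem~\ref{window}, every $M_{k,n}$ is singular. So consider $k$ in the live classes. Given $b_0$, call a pair $(k,v)$ \emph{clean} if $D_k(\zeta)\ne0$ for every $\zeta$ whose order divides $2v$ and exceeds $b_0$. We first show that, for any $\eta>0$ and a suitable $b_0$, at most $\eta X^2$ of these pairs in $[1,X]^2$ are not clean.

By Theorem~\ref{typical}, there is a $K$ such that at most $\eta X^2/2$ pairs have $2v\notin\RK$. For the other pairs, a root $\zeta$ of order $b\mid2v$ has degree $r_b=\ord_b(q)$, and $\Phi(b)/(qK)\le r_b\le b\le2X$. Each such $b$ divides $2v$ for at most $2X/b$ values of $v$. The roots of order $b$ form at most $b/r_b$ conjugacy classes, and conjugate roots annihilate the same $D_k$. By Eq.~\eqref{windowbound}, the number of these pairs that are not clean is
\[
\ll\sum_{b}\frac Xb\cdot\frac b{r_b}\cdot\frac{X(1+\log b)^C}{r_b}
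\ \le\ (qK)^2X^2\sum_{b>b_0}\frac{(1+\log b)^C}{b\,\exp((\log b)^\delta)},
\]
where the first sum runs over the orders $b>b_0$ just described. The last series converges, so a large $b_0$ makes this number at most $\eta X^2/2$.

For a clean pair, singularity is decided by the finitely many $\zeta$ of order at most $b_0$. For each of them, the condition that $\tau(\zeta)$ is an eigenvalue of $A_n$ is periodic in $n$, by Eq.~\eqref{mult}. The condition $D_k(\zeta)=0$ is eventually periodic in $k$, by Proposition~\ref{recurrence}. This proves almost periodicity.

For positivity, let $\mathcal K=\{k:D_k(1)\ne0\}$ for type C, and let $\mathcal K$ be the union of the live classes for type T. If $\mathcal K$ is finite, then $M_{k,n}$ is singular for all large $k$ and all $n$. Otherwise $\mathcal K$ has a density $\lambda>0$, and its large members lie in live classes. Choose $b_0$ for $\eta=\lambda/4$, and put $z=\max(b_0,p,16)$. By Eq.~\eqref{smooth}, there is a $K_0$ such that, for large $X$, at least $\lambda X^2/4$ clean pairs in $[1,X]^2$ have $k\in\mathcal K$ and $v_z\le K_0$.

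Replace $v$ by $v/v_z$. The pair stays clean, and this map is at most $K_0$-to-one. The new $v$ has no prime factor $\le z$. For type C, the only eigenvalue of order at most $b_0$ is then $1$, and $D_k(1)\ne0$. For type T, the only roots of order at most $b_0$ in $\mu_m$ are $\pm1$, and they give no eigenvalue because $p\nmid v$. So at least $\lambda X^2/(4K_0)-O(X)$ pairs $(k,n)\in[1,X]^2$ give invertible matrices.
\end{proof}

\section{Conclusion \label{s4}}

For multilevel banded circulant matrices and mirror-symmetric tridiagonal Toeplitz matrices over a finite field, the nullity on a cube of side $n$ follows a quasi-polynomial outside a set of arbitrarily small density. Each such family is either singular for all large $n$ or invertible with a positive, computable density. Over $\F_2$ this describes the determinant itself. For scalar symbols with two levels and independent side lengths, invertibility remains almost periodic when one level is an arbitrary banded Toeplitz matrix.

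We have not treated general multilevel Toeplitz symbols, the diagonal $k=n$ in Theorem~\ref{cylinder}, the nonzero values of the determinant over larger fields, or the entries of the inverse. The bounds in our precomputation are also far too large for practical use. A certified numerical value of the Lights Out density would require much better ones.

\end{document}
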